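\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bftheta}{{\boldsymbol\theta}}
\newcommand{\bfepsilon}{{\boldsymbol\varepsilon}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Consistency of the MR-MAP estimator without a uniform strong law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Recovery MAP (MR-MAP) estimator of Haber, Eliasof and Tenorio fits a Gibbs density without evaluating its partition function. Their proof of its strong consistency follows Wald's method and quotes a uniform strong law of large numbers. We give a short direct proof. Once the latent observation is held fixed, the criterion is a quadratic polynomial in the reconstruction, and its coefficients are sample averages that do not involve the parameter. The ordinary strong law applies to these coefficients, and Fatou's lemma gives the result. No infima over neighborhoods and no covering of the parameter set are needed. The proof also repairs a semicontinuity step in the original argument.
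\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $\bfx_1,\bfx_2,\ldots$ are independent and identically distributed (i.i.d.) vectors in $\R^p$ whose density is an unknown member $p_{\bftheta_0}$ of the Gibbs family
\[
p_\bftheta(\bfx)=Z(\bftheta)^{-1}e^{-\phi(\bfx,\bftheta)},\qquad \bftheta\in\Theta\subset\R^d .
\]
Haber, Eliasof and Tenorio \cite{HET} estimate $\bftheta_0$ without computing $Z$. They corrupt each sample, reconstruct it by a maximum a posteriori (MAP) estimate with prior $p_\bftheta$, and select the $\bftheta$ with the smallest mean squared reconstruction error. Their theorem \cite[Appendix A]{HET} states that, under six assumptions, this estimator converges to $\bftheta_0$ almost surely.

The difficulty in such a theorem is that the strong law controls the criterion at a fixed $\bftheta$, whereas the estimator depends on the sample. The standard remedy is due to Wald \cite{Wald}. One replaces the loss by its infimum over a neighborhood, checks that this infimum is measurable, and applies the strong law to it. One then shrinks the neighborhood and covers $\Theta$ with neighborhoods of this kind. Short versions are in \cite[Chs.~16--17]{Ferguson} and \cite[Sec.~5.2.1]{vdV}, and general formulations in terms of epi-convergence are in \cite{AW,Hess}. In \cite{HET} this work is contained in a one-sided uniform strong law quoted from \cite{Ferguson}.

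There is a second difficulty. For a minimizer, Wald's method needs a \emph{lower} semicontinuous loss. The assumption in \cite{HET} is \emph{upper} semicontinuity, and the limsup form of Fatou's lemma invoked there does not reverse its direction. For general losses the direction matters.

\begin{example}\label{ex:usc}
Let $x$ be uniform on $(0,1)$, with binary digits $b_1(x),b_2(x),\ldots$. On the compact set $\Theta=\{0,2\}\cup\{1/j:j\ge1\}$ define
\[
L(x,1/j)=b_j(x),\qquad L(x,0)=1,\qquad L(x,2)=1/4 .
\]
This loss is bounded, Borel and upper semicontinuous in $\theta$, and its mean is uniquely minimized at $\theta=2$. For fixed $n$, the events $\{b_j(x_1)=\cdots=b_j(x_n)=0\}$, $j\ge1$, are independent and have probability $2^{-n}$, so one of them occurs almost surely. The sample average of the loss then has minimum zero, and all its minimizers lie in $[0,1]$.
\end{example}

A proof must therefore use the particular form of the MR-MAP loss, and we show that this form removes both difficulties. Upper semicontinuity of the distance from the MAP to \emph{every} point forces the MAP to be continuous. Expanding the squared distance then separates the sample from the parameter.

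Several of the ideas have precedents. Vincent \cite{Vincent} expressed a denoising criterion through a kernel-smoothed empirical density. Karras et al.\ \cite[App.~B.3]{Karras} wrote the denoising loss as an integral of quadratics to find the ideal denoiser of a fixed sample; our identity \eqref{eq:sep} is that representation. Smoothing as a route to consistency is the theme of Seo and Lindsay's modification of maximum likelihood \cite{SL}, which is the closest earlier work in spirit. The exchange of ``almost surely'' and ``almost everywhere'' by Fubini's theorem is familiar from density estimation \cite{Glick}. What we add is the continuity observation and the use of \eqref{eq:sep} in place of Wald's method; we have not seen this proof elsewhere. Under stronger assumptions, rates of convergence for related estimators are obtained in \cite{Chada,ZEI}.

Section~\ref{sec:def} recalls the estimator and states the theorem. Section~\ref{sec:proof} proves it, and Section~\ref{sec:concl} compares the proof with the classical one. Appendix~\ref{app:sample}, which the theorem does not need, treats a variant of the estimator.

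\section{Definition of the Estimator and Statement of the Theorem}\label{sec:def}

The latent observation of $\bfx$ is the pair $\bfy=(\bfd,\bfP)$ with
\[
\bfd=\bfP\bfx+\bfepsilon .
\]
Here $\bfP$ is a fixed or random $m\times p$ matrix, $\bfepsilon\sim N_m(\mathbf 0,\sigma^2\bfI)$ with $\sigma>0$, and $\bfx,\bfP,\bfepsilon$ are independent. Let $\nu$ be the product of Lebesgue measure on $\R^m$ and the law of $\bfP$. With respect to this $\sigma$-finite measure, the density of $\bfy$ given $\bfx$ is the bounded positive function
\[
g(\bfx,\bfy)=(2\pi\sigma^2)^{-m/2}\exp\Big(-\frac{\|\bfd-\bfP\bfx\|^2}{2\sigma^2}\Big).
\]
Fix a choice of MAP,
\[
\hx(\bftheta,\bfy)\in\arg\min_{\bfz\in\R^p}\ \frac{1}{2\sigma^2}\|\bfP\bfz-\bfd\|^2+\phi(\bfz,\bftheta).
\]
As is implicit in \cite{HET}, it is measurable in $\bfy$, so that its mean squared error
\[
M(\bfx,\bftheta)=\E\big(\|\hx(\bftheta,\bfy)-\bfx\|^2\mid\bfx\big)
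=\int\|\hx(\bftheta,\bfy)-\bfx\|^2\,g(\bfx,\bfy)\,\nu(d\bfy)
\]
is defined. With $\E_\bftheta$ denoting expectation over $\bfx\sim p_\bftheta$, put
\[
B_n(\bftheta)=\frac1n\sum_{k=1}^n M(\bfx_k,\bftheta),\qquad
B(\bftheta)=\E_{\bftheta_0}M(\bfx,\bftheta).
\]
The MR-MAP estimator $\widehat\bftheta_n$ is any minimizer of $B_n$ on $\Theta$. The six assumptions of \cite{HET}, with their original numbering, are:
\begin{itemize}
\item[(i)] joint Borel measurability of $M$;
\item[(ii)] compactness of $\Theta$ and boundedness of $B$;
\item[(iii)] upper semicontinuity of $\bftheta\mapsto\|\hx(\bftheta,\bfy)-\bfx\|^2$, for each $\bfx\in\R^p$;
\item[(iv)] a bound $M(\bfx,\bftheta)\le K(\bfx)$ with $K$ integrable under every $p_\bftheta$;
\item[(v)] $B(\bftheta)>B(\bftheta_0)$ for all $\bftheta\ne\bftheta_0$;
\item[(vi)] Borel measurability in $\bfx$ of the supremum of $M(\bfx,\cdot)$ over small balls.
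\end{itemize}
The notation of \cite{HET} suppresses $\bfy$ in (iii). We require only that, for each $\bfx$, (iii) hold almost surely given $\bfx$. Since $g>0$, this means for $\nu$-almost every $\bfy$, with an exceptional set that may depend on $\bfx$.

\begin{theorem}\label{thm:main}
Suppose that $\Theta$ is compact, $B(\bftheta_0)<\infty$, and {\rm(iii)} and {\rm(v)} hold. Then, with probability one, every sequence $\bftheta_n\in\Theta$ satisfying
\begin{equation}\label{eq:near}
B_n(\bftheta_n)\le B_n(\bftheta_0)+o(1)
\end{equation}
converges to $\bftheta_0$. In particular, {\rm(i)--(vi)} imply that $\widehat\bftheta_n\to\bftheta_0$ almost surely.
\end{theorem}

\section{Proof of Consistency}\label{sec:proof}

\subsection{Motivation}

In the scalar Gaussian example of \cite[Sec.~2]{HET}, with prior $N(0,\theta)$ and $P=1$, the criterion is
\[
B_n(\theta)=\frac{\sigma^4s_n+\sigma^2\theta^2}{(\sigma^2+\theta)^2},\qquad s_n=\frac1n\sum_{k=1}^n x_k^2 .
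\]
Consistency is easy there because the sample enters through one average that is free of $\theta$. For a general potential the same thing happens at each fixed $\bfy$, with three averages in place of one.

\subsection{The argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bfz\in\R^p$ define
\[
Q_n(\bfz,\bfy)=\frac1n\sum_{k=1}^n\|\bfz-\bfx_k\|^2g(\bfx_k,\bfy),\qquad
Q(\bfz,\bfy)=\E_{\bftheta_0}\big[\|\bfz-\bfx\|^2g(\bfx,\bfy)\big].
\]
By linearity and Tonelli's theorem,
\begin{equation}\label{eq:sep}
B_n(\bftheta)=\int Q_n\big(\hx(\bftheta,\bfy),\bfy\big)\,\nu(d\bfy),\qquad
B(\bftheta)=\int Q\big(\hx(\bftheta,\bfy),\bfy\big)\,\nu(d\bfy).
\end{equation}

\emph{Step 1: the MAP is continuous in $\bftheta$.}
For $\bfy$ outside a single null set, (iii) holds for all $\bfx\in\mathbb Q^p$. For such $\bfy$ and $\bfx$, and any $\bftheta$, the triangle inequality gives
\[
\limsup_{\bftheta'\to\bftheta}\|\hx(\bftheta',\bfy)-\hx(\bftheta,\bfy)\|
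\le 2\,\|\hx(\bftheta,\bfy)-\bfx\| .
\]
Letting $\bfx\to\hx(\bftheta,\bfy)$ shows that the left side is zero.

\emph{Step 2: the coefficients converge.}
The function $Q_n(\cdot,\bfy)$ is a quadratic polynomial whose coefficients are the sample averages of
\[
g(\bfx_k,\bfy),\qquad -2\,\bfx_k\,g(\bfx_k,\bfy),\qquad \|\bfx_k\|^2g(\bfx_k,\bfy).
\]
For almost every $\bfy$ these variables are integrable. Indeed, $B(\bftheta_0)<\infty$ makes $Q(\bfz,\bfy)$ finite at $\bfz=\hx(\bftheta_0,\bfy)$, while $g$ is bounded and $\|\bfx\|^2\le2\|\bfz-\bfx\|^2+2\|\bfz\|^2$. For each such $\bfy$, the strong law shows that the coefficients converge almost surely to those of $Q(\cdot,\bfy)$. They are jointly measurable in $\bfy$ and the sample, so by Fubini's theorem, for almost every sample they converge at almost every $\bfy$. The strong law also gives $B_n(\bftheta_0)\to B(\bftheta_0)$ almost surely. Fix a sample with both properties.

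\emph{Step 3: every limit point is $\bftheta_0$.}
Let $(\bftheta_n)$ satisfy \eqref{eq:near}, and let $\bftheta_{n_j}\to\bftheta$ along a subsequence. By Steps 1 and 2,
\[
0\le Q_{n_j}\big(\hx(\bftheta_{n_j},\bfy),\bfy\big)\longrightarrow Q\big(\hx(\bftheta,\bfy),\bfy\big)
\quad\text{for almost every }\bfy .
\]
Fatou's lemma, \eqref{eq:sep} and \eqref{eq:near} now give
\[
B(\bftheta)\le\liminf_j B_{n_j}(\bftheta_{n_j})\le\lim_n B_n(\bftheta_0)=B(\bftheta_0),
\]
so $\bftheta=\bftheta_0$ by (v). Since $\Theta$ is compact, $\bftheta_n\to\bftheta_0$.
\end{proof}

\subsection{Comments on the assumptions}

First, the theorem remains true if ``upper'' is changed to ``lower'' in (iii). In that case, for almost every $\bfy$, any finite limit point $\bfz$ of $\hx(\bftheta_{n_j},\bfy)$ satisfies $\|\hx(\bftheta,\bfy)-\bfx\|\le\|\bfz-\bfx\|$ for all rational $\bfx$, and so equals $\hx(\bftheta,\bfy)$. Along a subsequence on which the MAP escapes to infinity, the integrand in Step 3 tends to $+\infty$, because the leading coefficient of $Q_n(\cdot,\bfy)$ has a positive limit. The lower limit of the integrand is therefore at least $Q(\hx(\bftheta,\bfy),\bfy)$, which is all that Fatou's lemma requires.

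Second, \cite{HET} also defines an estimator whose loss includes the predictive error:
\[
\|\bfz-\bfx\|^2+\alpha\|\bfP(\bfz-\bfx)\|^2,\qquad\alpha\ge0 .
\]
This loss is at least $\|\bfz-\bfx\|^2$. For fixed $\bfy$ it is quadratic in $\bfz$, with coefficients bounded by a constant times $1+\|\bfx\|^2$. The theorem and its proof therefore carry over, with $M$, $B_n$ and $B$ defined from this loss.

\section{Conclusions}\label{sec:concl}

We have proved the consistency theorem of \cite{HET} from the ordinary strong law, the Fubini--Tonelli theorem and Fatou's lemma. Assumptions (i), (iv) and (vi) are not used, and $B$ need only be finite at $\bftheta_0$.

The simplest earlier route we know is Wald's argument, stripped of the uniform law as in Appendix~\ref{app:sample}. It too can dispense with (iv). To apply it to $M$, however, one first needs Step 1 and Fatou's lemma just to learn that $M(\bfx,\cdot)$ is lower semicontinuous. One must then choose a countable base or a finite cover of $\Theta$ and form the infima of $M$ over its members. These infima must be shown to be measurable, since (vi) concerns suprema. After applying the strong law to them, one passes to a second limit under the integral as the neighborhoods shrink.

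In our proof, expanding a square and exchanging null sets replaces this whole localization, and the one use of Fatou's lemma already gives the conclusion. The saving comes from the squared error and from the density of the latent observation, both of which are part of the definition of MR-MAP. We do not claim a simpler proof of Wald's theorem for arbitrary losses.

\appendix

\section{Regarding the sample-average estimator}\label{app:sample}

For computation, \cite{HET} draws one latent observation $\bfy_k$ for each $\bfx_k$ and minimizes the sample average of
\[
L(\bfx,\bfy,\bftheta)=\|\hx(\bftheta,\bfy)-\bfx\|^2
\]
over the i.i.d.\ pairs $(\bfx_k,\bfy_k)$. The consistency theorem of \cite{HET} does not concern this estimator, and \eqref{eq:sep} does not apply to its criterion. It is nevertheless strongly consistent under the hypotheses of Theorem~\ref{thm:main}. Apart from Step 1, the following argument is Wald's.

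For $U$ in a countable base of nonempty open subsets of $\Theta$, put $L_U=\inf_{\bftheta\in U}L(\cdot,\cdot,\bftheta)$. By Step 1, outside a null set this equals the infimum over a countable dense subset of $U$, so it is measurable there. Almost surely, the sample averages of $L(\cdot,\cdot,\bftheta_0)$ and of all the $L_U$ converge to their means in $[0,\infty]$. Fix such a sample, and let $\bftheta$ be a limit point of the minimizers. If $\bftheta\in U$, then infinitely often the average of $L_U$ is at most that of $L(\cdot,\cdot,\bftheta_0)$, so $\E L_U\le B(\bftheta_0)$. As $U$ shrinks to $\bftheta$, Step 1 and monotone convergence give $B(\bftheta)\le B(\bftheta_0)$. Hence $\bftheta=\bftheta_0$ by (v), and compactness gives convergence.

\end{document}
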